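\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\med}{\operatorname{median}}

\title{\bf Why Does Adam Equalize the Hessian Diagonal?\\ A Short Proof for Two-Layer Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two optimizers can reach the same loss while passing through regions of very different curvature. Jiang, Malik and Li proved a separation of this kind for two-layer linear networks of width $d$. In each layer, the largest diagonal entry of the Hessian exceeds the median entry by a factor $\Omega(\log d)$ under SGD with momentum, but only by a factor $1+o(1)$ under Adam. Their proof uses more than thirty lemmas. We give a self-contained proof of the full theorem in seven. For SGD with momentum, one stability estimate around an explicit gradient flow covers the whole run. For Adam, three elementary facts about the scalar recursion give an approximate closed form for the trajectory. The argument also sharpens the error term for Adam, and its constants do not depend on how small the learning rate and the stability constant are.
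\end{abstract}

\section{Introduction}

Adam~\cite{KB} normalizes each coordinate of the gradient separately, whereas stochastic gradient descent with momentum (SGD+M) applies one learning rate to all coordinates. On a neural network this changes which parameters are visited, and therefore which Hessians are encountered. To measure the effect, Jiang, Malik and Li~\cite{JML} introduced the statistic
\[
R_{\mathrm{med}}^{\mathrm{OPT}}(t)=\frac{\max_i |H^{(t)}_{ii}|}{\med_i |H^{(t)}_{ii}|},
\]
where $H^{(t)}$ is the loss Hessian at iterate $t$ of the optimizer OPT. In their experiments on language models it is typically smaller for Adam than for SGD+M. Their main theorem establishes such a gap for two-layer linear networks.

The picture behind the theorem is simple. SGD+M preserves the relative sizes of the hidden neurons, which are Gaussian at initialization, and Adam makes those sizes equal. The proof in~\cite{JML} is nevertheless long, because it carries entrywise remainders of a rank-one decomposition through nested inductions. We therefore ask:
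\begin{center}
\emph{Can the separation be read off from explicit approximations of the two trajectories?}
\end{center}
We show that it can. Our contributions are as follows.
\begin{itemize}
\item We compare SGD+M with one explicit gradient flow, in Euclidean norm, from initialization to small loss. This needs no division into phases and no entrywise estimates.
\item We show that under Adam each output weight has size about $\eta t$, and each weight attached to input $j$ has size about $\min\{\eta t,A_j/(d\eta t)\}$. Here $\eta$ is the learning rate and $A$ is the target. A one-step recursion keeps the neurons synchronized, and completing a square bounds the overshoot of the residual. The error in $R_{\mathrm{med}}^{\mathrm{Adam}}$ improves from $\tilde O(\eta^{1/4}+d^{1/4-\alpha/2})$ to $O(d^{-\alpha/2}\log d)$, where $\alpha$ sets the scale of the initialization.
\end{itemize}

\section{Related work}

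\textbf{The original analysis.} The proof in~\cite[Appendices C and D]{JML} is the only earlier proof of the theorem that we know. We keep several of its ideas: the reduction from the Hessian to the weights, the rank-one picture, and the second-moment bound on batch noise. For Adam, it already uses the approximation by sign descent, the near proportionality of the gradients in one column, and the fact that a residual stays small once it has become small. We establish these facts by shorter arguments and use none of its lemmas.

\textbf{Gradient flow on linear networks.} The hyperbolic solutions used in Appendix~\ref{sec:sgd} go back to Saxe et al.~\cite{SMG}. Controlling discretization error by the least Hessian eigenvalue is a classical technique, which Elkabetz and Cohen~\cite{EC} applied to neural networks. Lemma~\ref{lem:track} is an estimate of their kind, combined with the standard change of variables that removes momentum~\cite{GFJ}. Zhang and Peyr\'e~\cite{ZP} recently studied convergence rates for two-layer linear networks, including continuous-time dynamics with momentum.

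\textbf{Sign descent and the symmetries of Adam.} Kingma and Ba~\cite{KB} noted that Adam is invariant under rescaling of the gradient. Lemma~\ref{lem:scalar}(c) is a version of this for a slowly varying scale. The link with sign descent is studied by Balles and Hennig~\cite{BH} and Ma et al.~\cite{MWE}. Wilson et al.~\cite{WRSSR} give least-squares problems on which adaptive iterates remain multiples of a sign vector. Singh~\cite{S} contrasts the rotation equivariance of momentum methods on factored models with the equivariance of Adam under signed permutations.

\section{Overview of results and setup}

\subsection{Where the proof becomes shorter}

For SGD+M, \cite{JML} solves a perturbed second-order recurrence near the origin and then propagates several families of relative errors. We avoid both steps. The first layer starts so much smaller than the second that its initial value can be treated as a perturbation for the whole run.

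For Adam, \cite{JML} truncates the moving averages and distinguishes cases according to cancellation in the first moment. We use the hypothesis $\beta_2=\beta_1^2$ in a different way: the denominator of Adam never decays faster than the first moment forgets. Normalized errors therefore simply add up, whether or not there is cancellation.

\subsection{Setup of the theoretical analysis}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Delta f^{(t)}=f^{(t+1)}-f^{(t)}$, and $a\pm b$ for a number in $[a-b,a+b]$. The parameters $p,\alpha,\beta,\beta_1,A_-,A_+$ below are fixed, and $d$ is large. Asymptotic notation refers to $d\to\infty$ and is uniform in time, in the indices, and in all admissible $\eta,\xi,\sigma$. A tilde on $O$ hides powers of $\log d$, and ``w.h.p.'' stands for probability $1-1/\mathrm{poly}(d)$.

The model is that of~\cite{JML}. Its parameters are $W=(W_2,W_1)$, with $W_2=(w_1,\dots,w_d)\in\mathbb R^{1\times d}$ and $W_1\in\mathbb R^{d\times d}$. Given inputs $X\in\mathbb R^{d\times m}$ and labels $Y\in\mathbb R^{1\times m}$, put $\Lambda=XX^T/m$ and $A=YX^T/m$. Let $\tilde\Lambda^{(t)}$ and $\tilde A^{(t)}$ be the same averages over the batch used at time $t$.

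\begin{assumption}[Setup]\label{as:1}
$\Lambda=I$, and $0<A_-\le A_j\le A_+$ for all $j$.
\end{assumption}
\begin{assumption}[Gaussian initialization]\label{as:2}
The initial weights are independent, with $w_i^{(0)}\sim\mathcal N(0,d^{-2\alpha})$ and $W_1^{(0)}[i,j]\sim\mathcal N(0,d^{-4\alpha})$.
\end{assumption}
\begin{assumption}[Large batch]\label{as:3}
$\tilde\Lambda^{(t)}$ and $\tilde A^{(t)}$ are unbiased, and each of their entries has variance at most $\sigma^2$.
\end{assumption}

Up to an additive constant, the square loss is $\bar L(W)=\frac12\|E\|^2$, where $E=W_2W_1-A$. With $\tilde E=W_2W_1\tilde\Lambda-\tilde A$, the gradient and the batch gradient are
\[
\nabla\bar L=(EW_1^T,\;W_2^TE),\qquad \tilde g=(\tilde EW_1^T,\;W_2^T\tilde E).
\]
For $\beta,\beta_1,\beta_2\in[0,1)$ and $\xi>0$, the two algorithms act entrywise by
\begin{align*}
\text{SGD+M:}\quad&\mu^{(t)}=\beta\mu^{(t-1)}+\tilde g^{(t)},\qquad \Delta W^{(t)}=-\eta\mu^{(t)};\\
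\text{Adam:}\quad&m^{(t)}=\beta_1m^{(t-1)}+(1-\beta_1)\tilde g^{(t)},\qquad v^{(t)}=\beta_2v^{(t-1)}+(1-\beta_2)(\tilde g^{(t)})^2,\\
&\Delta W^{(t)}=-\eta b_t\frac{m^{(t)}}{\sqrt{v^{(t)}}+\xi},\qquad b_t=\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}.
\end{align*}
All buffers are zero at time $-1$.\footnote{Thus step $t$ uses the gradients at times $0,\dots,t$. This is the usual convention, and the one used in the proofs in~\cite{JML}.}

The second derivative of $\bar L$ in $W_1[i,j]$ is $w_i^2$, and in $w_i$ it is $\|W_1[i,:]\|^2$. The statistics of the two layers are therefore
\begin{equation}\label{eq:R}
R_{\mathrm{med},1}=\frac{\max_iw_i^2}{\med_iw_i^2},\qquad
R_{\mathrm{med},2}=\frac{\max_i\|W_1[i,:]\|^2}{\med_i\|W_1[i,:]\|^2}.
\end{equation}

\section{Theoretical analysis}

The following is Theorem 1 of~\cite{JML}, with the same hypotheses and slightly stronger conclusions.

\begin{theorem}\label{thm:main}
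Let Assumptions~\ref{as:1}--\ref{as:3} hold, and fix $p>0$.
\begin{enumerate}
\item Run SGD+M with $\alpha\ge4(p+2)$, $0<\epsilon<d^{-p}$, $\eta\le O(\epsilon d^{-7\alpha/4-4})$ and $\sigma\le\eta^{3/2}d^{-\alpha/2-1}$. W.h.p.\ there are times $T_1<T_2$ with $\bar L(W^{(T_1)})=\Theta(d)$, $\bar L(W^{(T_2)})\le d^{-p}$, and
\[
R^{\mathrm{SGDM}}_{\mathrm{med},k}(t)=\Omega(\log d)\qquad\text{for } T_1\le t\le T_2,\quad k=1,2.
\]
\item Run Adam with $\alpha\ge(p+4)/3$, $\eta\le O(d^{-3\alpha})$, $\xi\le\sqrt{\eta/d^{3\alpha-1}}$, $\beta_2=\beta_1^2$ and $\sigma\le\eta^{3/2}\xi^2d^{-13/4}$. W.h.p.\ there are times $T_1<T_2$ with $\bar L(W^{(T_1)})=\Theta(d)$, $\bar L(W^{(T_2)})\le d^{-p}$, and
\[
R^{\mathrm{Adam}}_{\mathrm{med},k}(t)=1+O(d^{-\alpha/2}\log d)\qquad\text{for } T_1\le t\le T_2,\quad k=1,2.
\]
In particular, $R^{\mathrm{Adam}}_{\mathrm{med},k}(t)=1\pm\tilde O(\eta^{1/4}+d^{1/4-\alpha/2})$ on this interval.
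\end{enumerate}
\end{theorem}

The separation applies in particular to any two iterates from these intervals that have equal loss, which is Corollary 1 of~\cite{JML}. In both parts our starting time $T_1$ is no later than the one chosen there. Appendix~\ref{sec:sketch} outlines the proof, and Appendices~\ref{sec:sgd}--\ref{sec:aux} give it in full.

\section{The low rank structure of the two trajectories}

The proof identifies both factors of the approximate rank-one structure found in~\cite{JML}. Under SGD+M, $W_1^{(t)}$ is close to a multiple of $W_2^{(0)T}A$, so its left factor is the Gaussian initialization of the output layer. Under Adam, for $1\le t\le T_2$ and up to errors $O(d^{-\alpha}\log d)$,
\[
w_i^{(t)}\approx\sgn(w_i^{(0)})\,\eta t,\qquad
W_1^{(t)}[i,j]\approx\sgn(w_i^{(0)})\min\Big\{\eta t,\frac{A_j}{d\eta t}\Big\}.
\]
The left factor now retains only the signs of the initialization. Column $j$ grows until it fits $A_j$, and then shrinks to offset the continued growth of $W_2$.

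\section{Conclusion and future work}

The separation between Adam and SGD+M follows from an explicit approximation of each trajectory. Both approximations rely on small initialization, small batch noise and a scalar output. With several outputs, the gradients in a column of $W_1$ need not be proportional to one another. It would be interesting to know whether Adam still synchronizes the neurons in that case.

\appendix

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

Randomness enters only through Lemma~\ref{lem:event} in Appendix~\ref{sec:aux}, which bounds the initial weights and the batch noise. We work on its event throughout. Notation introduced in an appendix is local to that appendix.

For SGD+M, the gradient flow from $(W_2^{(0)},0)$ keeps the sizes of the neurons in fixed proportion. By the time this flow has small loss, perturbations have been amplified by at most $O(d^{3\alpha/2})$. The initial value of $W_1$, the momentum, the noise and the discretization together form a perturbation of size $o(d^{-7\alpha/4})$, so the iterates follow the flow.

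For Adam, a weight moves at speed $\eta$ as long as its gradient is not very small. Once $E_j$ is near zero, the gradients $w_i\tilde E_j$ in column $j$ are small. We then use that they are almost the same sequence up to sign, so that they produce almost the same steps. The column stays constant in absolute value, and the equation $E_j\approx0$ determines that value.

\section{Analysis of SGD+M}\label{sec:sgd}

Here $\alpha\ge8$. Put
\[
a=\|A\|=\Theta(\sqrt d),\qquad \rho=\|W_2^{(0)}\|=\Theta(d^{1/2-\alpha}),\qquad h=\frac{\eta}{1-\beta}=O(d^{-7\alpha/4-4}).
\]
By Lemma~\ref{lem:event}, the unit vector $u=W_2^{(0)T}/\rho$ has $\|u\|_\infty^2\ge(\log d)/(2d)$. Define functions of $s\ge0$ by
\[
x=\rho\cosh\psi,\qquad y=\rho\sinh\psi,\qquad \psi'=a-xy,\qquad\psi(0)=0,
\]
and let $\Phi(s)=(x\,u^T,\;y\,uA/a)$. The residual at $\Phi$ is $(xy-a)A/a$, while $x'=(a-xy)y$ and $y'=(a-xy)x$. Hence $\Phi'=-\nabla\bar L(\Phi)$ and $\Phi(0)=(W_2^{(0)},0)$. Set
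\[
T_1=\Big\lceil\frac1{ah}\Big\rceil,\qquad T_2=\Big\lceil\frac{3\alpha\log d}{2ah}\Big\rceil\le\frac1\eta .
\]
The first lemma describes the flow, and the second says that the iterates follow it.

\begin{lemma}\label{lem:flow}
For all $s\ge0$ we have $0\le xy<a$, $\|\Phi\|^2\le3a$ and $a-xy=O(d^{2\alpha}e^{-3as/2})$. For $1/a\le s\le hT_2$ we have $y\ge\min\{1,\rho e^{as}/4\}$.
\end{lemma}

\begin{lemma}\label{lem:track}
For all $t\le T_2$ we have $\|W^{(t)}-\Phi(ht)\|\le\varepsilon_t:=d^{-7\alpha/4}e^{aht}\le2d^{-\alpha/4}$.
\end{lemma}

\subsection{Proof of the SGD+M part of Theorem~\ref{thm:main}}

Evaluate $x$ and $y$ at $s=ht$. The two lemmas give $\|E^{(t)}\|=a-xy+O(d^{1/4-\alpha/4})$ for $t\le T_2$. At $T_1$ we have $\psi\le ahT_1\le2$, so $xy=o(1)$ and the loss is $\Theta(d)$. At $T_2$ we have $a-xy=O(d^{-\alpha/4})$, so the loss is $O(d^{1/2-\alpha/2})\le d^{-p}$.

For $T_1\le t\le T_2$, the lower bound on $y$ gives $\varepsilon_t\le y/\sqrt d$. Thus $\|W_1^{(t)}\|\le2y$, and some row of $W_1^{(t)}$ has norm at least $y(\|u\|_\infty-d^{-1/2})$. The median of nonnegative numbers is at most twice their mean, so \eqref{eq:R} yields
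\[
R^{\mathrm{SGDM}}_{\mathrm{med},2}(t)\ge\frac d8\big(\|u\|_\infty-d^{-1/2}\big)^2=\Omega(\log d).
\]
The same argument applies to $W_2^{(t)T}$, with $x\ge y$ in place of $y$, and bounds $R^{\mathrm{SGDM}}_{\mathrm{med},1}(t)$.\qed

\subsection{Proof of Lemma~\ref{lem:flow}}

Let $q=xy$. The function $\psi$ increases towards the equilibrium $q=a$ of its differential equation, so $0\le q<a$. Also $\|\Phi\|^2=x^2+y^2=\sqrt{\rho^4+4q^2}\le3a$. With $b=\rho^2/6$,
\[
q'=(a-q)\sqrt{\rho^4+4q^2}\ge(a-q)\big(\tfrac14\rho^2+\tfrac34\cdot2q\big)=\tfrac32(a-q)(q+b).
\]
So $\log\frac{q+b}{a-q}$ has derivative at least $3a/2$. Integrating gives
\[
a-q\le\frac{a(a+b)}b\,e^{-3as/2}=O(d^{2\alpha}e^{-3as/2}).
\]
Finally, let $1/a\le s\le hT_2$ and suppose $y(s)\le1$. Then $q\le2$ on $[0,s]$, so $\psi(s)\ge(a-2)s=as-o(1)$. As $as\ge1$, this gives $\sinh\psi(s)\ge e^{as}/4$.\qed

\subsection{Proof of Lemma~\ref{lem:track}}

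Within distance $2$ of the curve $\Phi$ we have $\|W\|=O(\sqrt a)$, $\|E\|\le a+O(\sqrt a)$ and $\|\nabla\bar L\|=O(a^{3/2})$. The second derivative of $\bar L$ in a direction $P=(P_2,P_1)$ is
\[
\|P_2W_1+W_2P_1\|^2+2\langle E,P_2P_1\rangle .
\]
Since $2\|P_2P_1\|\le\|P\|^2$, the Hessian in this region has its eigenvalues in $[-a-O(\sqrt a),\,O(a)]$.

We use induction on $t$. At time $0$ the error is $\|W_1^{(0)}\|\le d^{1-2\alpha}\log d=o(d^{-7\alpha/4})$. Suppose that the bound holds up to time $t<T_2$. For $k\le t$, Lemma~\ref{lem:event}(b) gives $\|\tilde g^{(k)}-\nabla\bar L(W^{(k)})\|=O(h\sqrt a)$, and hence $\|\mu^{(k)}\|=O(a^{3/2})$. The points $z_k=W^{(k)}-h\beta\mu^{(k-1)}$ satisfy $z_{k+1}=z_k-h\tilde g^{(k)}$, and $\|z_k-W^{(k)}\|=O(ha^{3/2})$ for $k\le t+1$. Therefore
\[
z_{k+1}=z_k-h\nabla\bar L(z_k)+O(h^2a^{5/2})\qquad(k\le t).
\]
By Taylor's theorem the points $\Phi(hk)$ satisfy the same relation. So $e_k=z_k-\Phi(hk)$ obeys $e_{k+1}=(I-hH_k)e_k+O(h^2a^{5/2})$, where $H_k$ is the average Hessian on the segment from $\Phi(hk)$ to $z_k$. Since $ha=o(1)$, we have $\|I-hH_k\|_{\mathrm{op}}\le\lambda:=1+ha+Ch\sqrt a$ for a constant $C$. Summing the geometric series,
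\[
\|W^{(t+1)}-\Phi(h(t+1))\|\le\lambda^{t+1}\big(\|e_0\|+O(ha^{3/2})\big)=\lambda^{t+1}\,o(d^{-7\alpha/4}).
\]
Because $\sqrt a\,hT_2=o(1)$, we have $\lambda^{t+1}\le2e^{ah(t+1)}$, which closes the induction.\qed

\section{Analysis of Adam}\label{sec:adam}

We begin with a single coordinate. Given a real sequence $g$, which we call the \emph{driver}, and a stability constant $\zeta>0$, let $m_{-1}=v_{-1}=0$ and
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad D_t=\sqrt{v_t}+\zeta,\quad U_t=\frac{m_t}{D_t}.
\]
Since $\beta_2=\beta_1^2$, we have $D_t\ge\beta_1D_{t-1}$ and $1\le b_t\le b_0$.

\begin{lemma}\label{lem:scalar}
Let $\ell=\max_{s<t}|\Delta g_s|$, with $\ell=0$ if $t=0$. The following hold with constants depending only on $\beta_1$.
\begin{enumerate}[(a)]
\item If $\kappa=(\ell+\zeta)/|g_t|$ is sufficiently small, then $m_t=(1-\beta_1^{t+1})g_t(1+O(\kappa))$ and $v_t=(1-\beta_2^{t+1})g_t^2(1+O(\kappa))$. Hence $b_tU_t=\sgn(g_t)+O(\kappa)$.
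\item $|U_t|\le|U_{t-1}|+1$. If $t\ge1$ and $\Delta g_{t-1}\ne0$, then also $|U_t|=O(\ell/|\Delta g_{t-1}|)$.
\item Let $g'$ be a second driver, with the same $\zeta$, such that $g'_s=r_sg_s$ for $\tau\le s\le t$. Suppose that $m'_\tau/m_\tau$, $v'_\tau/v_\tau$ and $r_\tau$ are all $1\pm\kappa$, and that $\sum_{\tau\le s<t}|\Delta r_s|\le\kappa$, with $\kappa$ sufficiently small. Then $|U'_t-U_t|=O(\kappa)\max_{\tau\le s\le t}|U_s|$.
\end{enumerate}
\end{lemma}

Next we rescale the network. Put $h=\eta\sqrt d$ and
\[
x_i=\sgn(w_i^{(0)})\sqrt d\,w_i,\qquad y_{ij}=\sgn(w_i^{(0)})\sqrt d\,W_1[i,j],\qquad\text{so that}\quad E_j=\frac1d\sum_ix_iy_{ij}-A_j .
\]
Each new coordinate moves by $-hb_tU_t$ at time $t$, where $U_t$ is computed as follows:
\begin{itemize}
\item for $y_{ij}$, from the driver $x_i\tilde E_j$ with $\zeta=\xi\sqrt d$ (we call this ratio $U_{ij}^{(t)}$);
\item for $x_i$, from the driver $G_i=\frac1d\sum_jy_{ij}\tilde E_j$ with $\zeta=\xi/\sqrt d$.
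\end{itemize}
We use two small scales, $\delta=d^{1/2-\alpha}\log d$ and $\theta=d^{1/2-2\alpha}\log d\le\delta^2$. By Lemma~\ref{lem:event}(a) and the hypotheses,
\begin{equation}\label{eq:scales}
\theta\log d\le x_i^{(0)}\le\delta,\qquad|y_{ij}^{(0)}|\le\theta,\qquad h+\xi\sqrt d=O(d^{1-3\alpha})=o(\delta\theta).
\end{equation}
Let $c=\sqrt{A_-}/2$ and $S=\sqrt{A_+}+1$. The first phase ends at $t_1=\lceil c/h\rceil$, and we never go beyond the time $n=\lceil S/h\rceil\le1/\eta$.

Suppose that $t\le n$ and that all steps before time $t$ have size $O(h)$, as will be the case in each induction below. Up to time $t$, all coordinates are then $O(1)$, so Lemma~\ref{lem:event}(b) gives $|\tilde E_j-E_j|\le h$. Consequently $E_j$, $\tilde E_j$ and all drivers have increments $O(h)$. Lemma~\ref{lem:scalar}(a) and \eqref{eq:scales} now give the \emph{sign rule}:
\begin{equation}\label{eq:sign}
\text{a coordinate whose driver has $|g_t|=\Omega(\theta)$ moves by $-\sgn(g_t)\,h(1\pm\delta)$ at time $t$.}
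\end{equation}
Here $\kappa=o(\delta)$, so the rule holds for large $d$ whatever the hidden constants are.

During the first phase, all coordinates grow together.

\begin{lemma}\label{lem:first}
There is a constant $K_0\ge2$ such that $|\Delta x_i^{(t)}|\le K_0h$ and $\Delta y_{ij}^{(t)}=h(1\pm\delta)$ for $t<t_1$. For $t\le t_1$, both $x_i^{(t)}$ and $y_{ij}^{(t)}$ equal $ht+O(\delta)$, and $E_j^{(t)}\le-A_-/2$.
\end{lemma}

Let $\tau_j$ be the first time at which $E_j\ge-\theta$. Let $T_2$ be the first time at which $\bar L\le d^{-p}$, or $n$ if that is earlier. By Lemma~\ref{lem:first}, all these times exceed $t_1$. The second phase is an induction on the following condition, in which $K$ is a constant.

\begin{condition}[at time $t$]\label{cond}
For $t_1\le s<t$ and all $i,j$, we have $\Delta x_i^{(s)}=h(1\pm\delta)$ and $|U_{ij}^{(s)}|\le K$.
\end{condition}

The next two lemmas show that the condition determines the trajectory, and that it persists.

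\begin{lemma}\label{lem:column}
Fix $K$, and suppose that Condition~\ref{cond} holds at a time $t\in[t_1,n]$. Then for $t_1\le s\le t$,
\begin{equation}\label{eq:traj}
x_i^{(s)}=hs+O(\delta),\qquad y_{ij}^{(s)}=\min\{hs,\,A_j/(hs)\}+O(\delta).
\end{equation}
If $s<\tau_j$, then $\Delta y_{ij}^{(s)}=h(1\pm\delta)$ and $(hs)^2\le A_j+O(\delta)$. If $s\ge\tau_j$, then $|E_j^{(s)}|=O(\delta^2)$ and $U_{kj}^{(s)}=U_{ij}^{(s)}+O(\delta)$ for all $i,k$. The hidden constants may depend on $K$.
\end{lemma}

\begin{lemma}\label{lem:persist}
For a sufficiently large constant $K$, Condition~\ref{cond} holds at time $T_2$.
\end{lemma}

\subsection{Proof of the Adam part of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:persist}, we may apply Lemma~\ref{lem:column} with $t=T_2$. If $T_2<n$, the loss at $T_2$ is at most $d^{-p}$ by definition. If $T_2=n$, then $(hn)^2\ge A_j+1$ forces $n\ge\tau_j$ for every $j$. The loss is then $O(d\delta^4)=O(d^{3-4\alpha}\log^4d)\le d^{4-3\alpha}\le d^{-p}$.

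Take $T_1=\lceil d^{-\alpha/2}/\eta\rceil$. Then $hT_1=\Theta(d^{1/2-\alpha/2})=o(1)$, so $T_1<t_1$, and the loss at $T_1$ is $\Theta(d)$ by Lemma~\ref{lem:first}. That lemma also extends \eqref{eq:traj} to $1\le s\le t_1$. The main terms in \eqref{eq:traj} do not depend on $i$, and they are $\Omega(hs)$ because $hs=O(1)$. Hence \eqref{eq:R} gives, for $T_1\le t\le T_2$ and $k=1,2$,
\[
R^{\mathrm{Adam}}_{\mathrm{med},k}(t)=1+O\Big(\frac{\delta}{ht}\Big)=1+O(d^{-\alpha/2}\log d).
\]
This is the claimed bound.\qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

(a) We have $|g_{t-k}-g_t|\le k\ell$, and the series $\sum k\beta_1^k$ and $\sum k^2\beta_2^k$ converge. The triangle inequality, in a weighted $\ell^1$ norm and in a weighted $\ell^2$ norm, gives
\begin{equation}\label{eq:mv}
m_t=(1-\beta_1^{t+1})g_t+O(\ell),\qquad\sqrt{v_t}=\sqrt{1-\beta_2^{t+1}}\,|g_t|+O(\ell).
\end{equation}
All three claims follow.

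(b) The first bound follows from $D_t\ge\beta_1D_{t-1}$ and $D_t\ge(1-\beta_1)|g_t|$. The second is trivial if $\beta_1=0$, since then $|U_t|\le1$. Otherwise $D_t=\Omega(|g_t|+|g_{t-1}|)$, and \eqref{eq:mv} gives $|U_t|=O(1+\ell/|\Delta g_{t-1}|)$. This suffices because $\ell\ge|\Delta g_{t-1}|$.

(c) Every $r_s$ is $1\pm2\kappa$. The recursion for $v$ has nonnegative terms, so $v'_t=(1+O(\kappa))v_t$ and $D'_t=(1+O(\kappa))D_t$. The difference $f_s=m'_s-r_sm_s$ satisfies $f_{s+1}=\beta_1(f_s-m_s\Delta r_s)$. Dividing by $D_{s+1}\ge\beta_1D_s$,
\[
\frac{|f_{s+1}|}{D_{s+1}}\le\frac{|f_s|}{D_s}+|U_s|\,|\Delta r_s|.
\]
Since $|f_\tau|/D_\tau\le2\kappa|U_\tau|$, summing gives $|f_t|/D_t\le3\kappa\max_{\tau\le s\le t}|U_s|$. Finally, $U'_t=(r_tU_t+f_t/D_t)\,D_t/D'_t$.\qed

\subsection{Proof of Lemma~\ref{lem:first}}

Let $t_0=\lceil3\theta/h\rceil$. We prove the two step bounds by induction on $t$, together with the claim that $\Delta x_i^{(t)}=h(1\pm\delta)$ when $t\ge t_0$. Suppose that they hold before time $t\le t_1$. Summing the steps and using \eqref{eq:scales}, we find for $s\le t$ that
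\[
x_i^{(s)},\,y_{ij}^{(s)}=hs+O(\delta),\qquad x_i^{(s)}\ge\theta\log d-4K_0\theta\ge\theta,\qquad E_j^{(s)}=(hs)^2-A_j+O(\delta)\le-\frac{A_-}2.
\]
The driver of $y_{ij}$ is thus at most $-\Omega(\theta)$, and \eqref{eq:sign} gives $\Delta y_{ij}^{(t)}=h(1\pm\delta)$.

If $t\ge t_0$, then $y_{ij}^{(t)}\ge3\theta(1-\delta)-\theta\ge\theta$. So $G_i^{(t)}\le-\Omega(\theta)$, and \eqref{eq:sign} gives $\Delta x_i^{(t)}=h(1\pm\delta)$.

If $t<t_0$, then $y_{ij}=O(\theta)$ and $\tilde E_j=-A_j+o(1)$ up to time $t$. For every $s<t$ it follows that
\[
\Delta G_i^{(s)}=\frac1d\sum_j\Big(\tilde E_j^{(s+1)}\Delta y_{ij}^{(s)}+y_{ij}^{(s)}\Delta\tilde E_j^{(s)}\Big)=-(1+o(1))\,\frac hd\sum_jA_j .
\]
These increments agree within a factor of $2$. Lemma~\ref{lem:scalar}(b), whose first bound covers $t=0$, therefore bounds $|\Delta x_i^{(t)}|/h$ by a constant depending only on $\beta_1$. We choose $K_0\ge2$ to exceed that constant.\qed

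\subsection{Proof of Lemma~\ref{lem:column}}

The formula for $x_i$ follows by summing its steps. Fix $j$ and write $\tau=\tau_j$. All times in this proof lie in $[t_1,t]$, so $x_i=\Theta(1)$. By \eqref{eq:sign}, every $y_{ij}$ rises by $h(1\pm\delta)$ when $E_j<-\theta$, and falls by $h(1\pm\delta)$ when $E_j>\theta$.

In particular, for $s\le\tau$ we have $y_{ij}^{(s)}=hs+O(\delta)$ and $E_j^{(s)}=(hs)^2-A_j+O(\delta)$. This proves all claims for $s<\tau$. Assume from now on that $\tau\le t$. Then $E_j^{(\tau)}=-\theta+O(h)$, and so
\begin{equation}\label{eq:tau}
(h\tau)^2=A_j+O(\delta).
\end{equation}

\paragraph{The rows stay together.} The driver of $y_{kj}$ is $r=x_k/x_i$ times that of $y_{ij}$. We have $r_s=1+O(\delta)$, and by Condition~\ref{cond},
\[
\Delta r_s=\frac{\Delta x_k^{(s)}-r_s\Delta x_i^{(s)}}{x_i^{(s+1)}}=O(\delta h)\qquad(s<t).
\]
There are $O(1/h)$ steps, so $\sum|\Delta r_s|=O(\delta)$. At time $\tau$ both drivers have size $\Theta(\theta)$, so by Lemma~\ref{lem:scalar}(a) their moments agree within factors $1+O(\delta)$. Also $|U_{ij}|\le K+1$ up to time $t$, by Condition~\ref{cond} and Lemma~\ref{lem:scalar}(b). Lemma~\ref{lem:scalar}(c) now gives $U_{kj}^{(s)}=U_{ij}^{(s)}+O(\delta)$ for $s\ge\tau$. Summing the steps gives $y_{kj}^{(s)}=y_{ij}^{(s)}+O(\delta)$. Substituting this into the formula for $E_j$, we obtain
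\begin{equation}\label{eq:y}
y_{ij}^{(s)}=\frac{A_j+E_j^{(s)}}{hs}+O(\delta)\qquad(s\ge\tau).
\end{equation}

\paragraph{The residual stays small.} We first claim that $E_j\ge-2\theta$ from time $\tau$ on. A step from $E_j\ge-\theta$ loses only $O(h)$. If $-2\theta\le E_j<-\theta$, then all $y_{ij}$ are positive by \eqref{eq:y}, and all $x_i$ and $y_{ij}$ rise. So $E_j$ rises, which proves the claim.

For the upper bound, suppose that $E_j^{(s)}>\theta$. Let $s_0\in(\tau,s]$ be the start of the current run of times with $E_j>\theta$, so that $E_j^{(s_0)}\le2\theta$. By \eqref{eq:tau} and \eqref{eq:y}, $y_{ij}^{(s_0)}\le x_i^{(s_0)}+O(\delta)$. Put $z=h(s-s_0)=O(1)$. Between $s_0$ and $s$, each $x_i$ rises by $z(1\pm\delta)$ and each $y_{ij}$ falls by $z(1\pm\delta)$. Their product therefore changes by
\[
z\big(y_{ij}^{(s_0)}-x_i^{(s_0)}\big)-z^2+O(\delta z)\le O(\delta)z-z^2\le O(\delta^2).
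\]
Averaging over $i$ gives $E_j^{(s)}\le2\theta+O(\delta^2)$. Since $\theta\le\delta^2$, we have shown that $|E_j^{(s)}|=O(\delta^2)$ for all $s\ge\tau$. Together with \eqref{eq:tau} and \eqref{eq:y}, this gives \eqref{eq:traj}.\qed

\subsection{Proof of Lemma~\ref{lem:persist}}

Condition~\ref{cond} is vacuous at time $t_1$. Suppose that it holds at time $t$, where $t_1\le t<T_2$. We check its two requirements for step $t$.

\paragraph{The step of $x_i$.} At time $t$, Lemma~\ref{lem:column} gives $y_{ij}=\Theta(1)$ and $E_j\le O(\delta^2)$ for all $i,j$. Also $|\tilde E_j-E_j|\le h\le\delta^2$. Hence
\[
G_i\le-\Omega\Big(\frac1d\sum_j|E_j|\Big)+O(\delta^2).
\]
As $t<T_2$, we have $\frac1d\sum_j|E_j|\ge\|E\|/d\ge d^{-p/2-1}\ge d^{1-3\alpha/2}$. This dominates $\delta^2=d^{1-2\alpha}\log^2d$. So $G_i\le-\theta$, and \eqref{eq:sign} gives $\Delta x_i^{(t)}=h(1\pm\delta)$.

\paragraph{The step of $y_{ij}$.} Take $K\ge3$. If $|U_{ij}^{(t-1)}|\le K-1$, the first bound in Lemma~\ref{lem:scalar}(b) suffices. Otherwise the previous step of $y_{ij}$ was larger than $2h$, so $t-1\ge\tau_j$ by Lemmas~\ref{lem:first} and~\ref{lem:column}. By Lemma~\ref{lem:column}, the ratios $U_{kj}^{(t-1)}$ then all have the same sign, and they have size at least $K-2\ge K/3$. We show that such a large joint step makes the next ratio bounded.

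For the driver $g=x_i\tilde E_j$ and any $s<t$, the product rule gives
\[
\Delta g_s=x_i^{(s+1)}\cdot\frac1d\sum_kx_k^{(s+1)}\Delta y_{kj}^{(s)}+O(h).
\]
The constant here does not depend on $K$. Indeed, the omitted terms are controlled by $|\Delta x_k|\le K_0h$, by $|\tilde E_j-E_j|\le h$, and by $|x_k|,|y_{kj}|\le2S$. The last bounds hold for large $d$ by Lemmas~\ref{lem:first} and~\ref{lem:column}, as does $x_k^{(t)}\ge c/2$. So there is a constant $C$, independent of $K$, with
\[
\max_{s<t}|\Delta g_s|\le CKh,\qquad|\Delta g_{t-1}|\ge(c^2K/12-C)h .
\]
For $K\ge24C/c^2$, the quotient of these two quantities is at most $24C/c^2$. The second bound in Lemma~\ref{lem:scalar}(b) then gives $|U_{ij}^{(t)}|\le C'$, with $C'$ independent of $K$. Choosing $K\ge\max\{3,24C/c^2,C'\}$ closes the induction.\qed

\section{Auxiliary lemma}\label{sec:aux}

Both parts of Theorem~\ref{thm:main} have $\alpha>4/3$, so the following event has high probability.

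\begin{lemma}\label{lem:event}
Let $Z=d^\alpha W_2^{(0)}$. Under the hypotheses of either part of Theorem~\ref{thm:main}, the following hold with probability $1-O(d^{-1}+d^{1-\alpha}\log^2d)$.
\begin{enumerate}[(a)]
\item All entries of $W_1^{(0)}$ have size at most $d^{-2\alpha}\log d$, and
\[
d/2\le\|Z\|^2\le2d,\qquad\sqrt{\log d}\le\max_i|Z_i|\le\log d,\qquad\min_i|Z_i|\ge d^{-\alpha}\log^2d .
\]
\item $\|\tilde E^{(t)}-E^{(t)}\|\le\eta$ at every time $t\le1/\eta$ at which $\|W_2^{(t)}W_1^{(t)}\|\le d-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds on $\|Z\|^2$ follow from Chebyshev's inequality. A standard Gaussian $N$ satisfies $\mathbb P(|N|>\log d)\le2e^{-(\log d)^2/2}$ and $\mathbb P(|N|\le r)\le r$. Union bounds then give the upper bounds on the entries and the lower bound on the minimum. For large $d$ we have $\mathbb P(|N|\ge\sqrt{\log d})\ge d^{-2/3}$, so the lower bound on the maximum fails with probability at most $\exp(-d^{1/3})$.

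(b) In both parts $\sigma\le\eta^{3/2}d^{-3}$. So $Q_t=\|\tilde\Lambda^{(t)}-I\|^2+\|\tilde A^{(t)}-A\|^2$ has mean at most $2\eta^3d^{-4}$. By Markov's inequality and a union bound, with probability $1-O(d^{-2})$ we have $Q_t\le\eta^2/d^2$ for all $t\le1/\eta$. On this event, $\tilde E-E=W_2W_1(\tilde\Lambda-I)-(\tilde A-A)$ has norm at most $(\|W_2W_1\|+1)\eta/d$.
\end{proof}

\end{document}
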